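# The Optimal Griefing Factor of Anonymous Reward Rules in Competitive Mining Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under proportional block rewards, a miner at Nash equilibrium can harm its rivals by an unbounded multiple of its own loss. We determine how far this ratio, the *griefing factor*, can be reduced by changing the reward rule. We consider one round of mining with observable work, unlimited identities and convex costs known to the miners. We allow every anonymous, cost-independent rule whose payments are nonnegative and within the block reward. Call an economy *$s$-decentralized* if it has a market equilibrium in which no miner holds more than a share $s$ of any chain. The least griefing factor with which one rule can sustain the market hashrate, at some pure Nash equilibrium of every such economy, is the root $\gamma^*(s)$ of
$$2\sqrt{\gamma(1-s)}=1+(1-s)/\gamma .$$
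This root is $1+s^2/8+O(s^3)$, and is about $1.074$ at $s=1/2$. An explicit rule attains it on any number of chains, and turns the market equilibrium into an exact Nash equilibrium without a large-market assumption. The rule also has worse equilibria, and we show that this is unavoidable. On a single chain, among rules that achieve factor $\gamma$, the best guarantee over all pure equilibria lies between $(1-s)\frac{\gamma}{1+\gamma}$ and $\frac{\gamma}{1+\gamma}$ of the market hashrate.

## 1 Introduction

A permissionless blockchain buys its security from parties whose motives it cannot check. Some of them may accept a small loss in order to drive out rivals or to prepare an attack. Buterin [4, 5] proposed to measure this exposure by the *griefing factor*, the harm a participant can cause per dollar of its own loss.

Cheung, Leonardos, Piliouras and Sridhar [7] showed that proportional rewards do badly on this measure. At the Nash equilibrium of the linear-cost mining game [2], extra work costs the deviator a second-order amount and its rivals a first-order amount, so the griefing factor is infinite. With identical miners, the evolutionarily stable allocation is not a Nash equilibrium, and it dissipates the whole reward. They recover stability at market equilibria, by assuming that every miner is too small to affect the others.

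This leaves open whether griefing is a defect of the proportional rule or of permissionless mining itself. A rule that limits it must work without knowing the miners' costs. It must also withstand an attacker who can open any number of identities, copy any message, and outspend the rest of the network.

**Model and contribution.** We answer this question for one round of mining with complete information, convex costs and pure strategies. Miners may attach arbitrary labels to their work. A rule may be any anonymous map from labelled work to nonnegative payments within the block reward.

We first show that two obstacles are common to all rules (Theorem 4). With three or more identical linear-cost miners, a griefing factor of at most $1$ forces full dissipation. A factor below $1$ rules out mining altogether, except at countably many cost levels.

Our main result is the exact optimum for rules that sustain the market hashrate in all $s$-decentralized economies (Theorem 6). It equals $\gamma^*(s)$, and it is attained by a construction that we call the *seat rule*. Under this rule, every $s$-decentralized market equilibrium is the outcome of a Nash equilibrium. The guarantee covers deviations of any size, on any number of chains, by any coalition whose equilibrium shares are at most $s$. For $s\le0.48$, moreover, no single victim loses more than the deviator does. This is the extension of evolutionary stability proposed in [7]. One outcome then meets all three criteria of that paper: it is a Nash equilibrium, it is a market equilibrium, and it is not individually griefable.

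The protection has two costs, and both are necessary. First, a bound $\gamma$ on griefing also shelters incumbents from efficient expansion, which creates equilibria with low hashrate. On a single chain, the seat rule is optimal in this respect up to a factor $1-s$ (Theorem 7 and Proposition 8). Second, in a large network identical miners must coordinate on different labels, or lose a constant fraction of the hashrate (Proposition 9). Finally, we extend the exact characterization to a chain whose reward depends on its total work (Theorem 10).

**Other Related Works.** Besides [7], the closest work is Buterin's [4, 5]. He studies validators when a protocol cannot distinguish censorship from going offline, so that protecting one side exposes the other. Our lower bounds use this indistinguishability idea, applied to two economies with different costs.

Chen, Papadimitriou and Roughgarden [6] and Leshno and Strack [11] characterize proportional rewards by resistance to splitting and merging at every hashrate profile. The seat rule lies outside these characterizations, since it reads labels and promises such resistance only at the intended equilibrium. Sybil-proof mechanisms are studied further in [13, 15].

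Nash implementation of Walrasian allocations goes back to Hurwicz [10] and Schmeidler [17]. From that literature, and from Maskin [12], we borrow the device of a common announcement that a lone deviator cannot profitably change. Those mechanisms have a fixed set of identified agents, and are not designed to bound harm. Robustness to spite and other secondary goals has been studied mainly in auctions with private values [1, 3, 8, 14]; see [18, §4.3] for transaction fees. Evolutionary stability in finite populations and its link to dissipation are due to [16, 9].

**Outline.** Section 2 gives the model and the limits common to all rules. Section 3 presents the seat rule, its optimality and its costs. Section 4 treats issuance curves, and Section 5 concludes. Omitted proofs are in Appendices A–C.

## 2 Reward Rules and Griefing: Strategic Model

### 2.1 Model and Market Equilibria

An *economy* has finitely many miners and $m$ chains. Chain $k$ offers a reward $v_k>0$. Miner $i$ performs work $x_i=(x_{ik})_k\in\mathbb R_+^m$ at cost $C_i(x_i)\in[0,\infty]$, and $X_k=\sum_i x_{ik}$ is the *hashrate* of chain $k$. We drop the index $k$ when discussing one chain.

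Each $C_i$ is convex, satisfies $C_i(0)=0$, and is strictly increasing where finite. The last condition means that $C_i(y)<C_i(x)$ whenever $y\le x$, $y\ne x$ and $C_i(x)<\infty$. This includes the miner- and chain-specific linear costs of [7], with or without capacities. We write $\Gamma(n,c)$ for the single-chain economy of $n$ miners with unit cost $c$ and no capacity limits.

**Definition 1 (Market Equilibrium).** An allocation $x^*$ with all $X_k^*>0$ is a *market equilibrium* if each $x_i^*$ maximizes $\sum_k p_kx_{ik}-C_i(x_i)$ at the prices $p_k=v_k/X_k^*$. It is *$s$-decentralized* if $x^*_{ik}\le sX^*_k$ for all $i,k$. An economy is $s$-decentralized if it has such an equilibrium.

For example, $\Gamma(n,c)$ has $X^*=v/c$ and is $s$-decentralized when $n\ge1/s$.

### 2.2 Anonymous Rules and Griefing Factors

**Definition 2 (Reward Rule).** A *submission* is a positive amount of work together with a label from a set chosen by the designer. A *rule* assigns nonnegative payments, of total at most $v$, to the members of every finite list of submissions. Permuting the list permutes the payments in the same way.

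A rule sees neither costs nor the owners of submissions. We assume no continuity or monotonicity. A randomized rule is represented by its expected payments.

A strategy of a miner is a finite, possibly empty, list of submissions on each chain. Its profit is its total payment minus the cost of its work. *Equilibrium* means pure Nash equilibrium. Equilibrium profits are nonnegative, because a miner may submit nothing.

For a deviation by miner $i$, the *loss* is the fall in $i$'s profit. The *harm* is the fall in the total profit of the other miners.

**Definition 3 (Safe Equilibrium).** An equilibrium is *$\gamma$-safe* if every unilateral deviation satisfies $\text{harm}\le\gamma\cdot\text{loss}$. It is *individually $\beta$-safe* if no unilateral deviation lowers another miner's profit by more than $\beta\cdot\text{loss}$.

These are bounds on the griefing factor and the individual griefing factors of [7], written so that zero losses are covered. In the terms of [7], $1$-safe means not griefable, and individually $1$-safe means not individually griefable.

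### 2.3 Griefing under Arbitrary Rules

**Theorem 4.** *Fix any rule.*

1. *If $n\ge3$, every miner has zero profit at every $1$-safe equilibrium of $\Gamma(n,c)$.*
2. *There are at most countably many $c$ such that, for some $n\ge3$ and some $\gamma<1$, the economy $\Gamma(n,c)$ has a $\gamma$-safe equilibrium with positive hashrate.*

Thus the dissipation found in [7] is not peculiar to proportional rewards. Also, no sacrifice of hashrate can push the griefing factor below $1$ on an interval of costs. The next section shows how close to $1$ it can be brought with no such sacrifice.

## 3 From Market Equilibria to Safe Nash Equilibria

Throughout, $s\in(0,1)$ and
$$h=1-s,\qquad \theta=\frac{\gamma}{1+\gamma},\qquad \psi(\gamma,H)=2\sqrt{\gamma H}-1-\frac H\gamma .$$
The function $\psi$ is strictly increasing and unbounded in $\gamma$. It is nondecreasing in $H$ when $H\le1\le\gamma$. Since $\psi(1,h)=-(1-\sqrt h)^2<0$, the equation $\psi(\gamma,h)=0$ has a unique positive root $\gamma^*(s)$, and this root exceeds $1$. Expanding at $s=0$ gives $\gamma^*(s)=1+s^2/8+O(s^3)$.

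### 3.1 The Seat Rule

A label is a pair $(d,a)$ with $d>0$ and $a\ge0$. The *quote* $d$ announces the network hashrate, and $a$ is a position. A submission $j$ with work $x_j$ and position $a_j$ *claims* the interval $I_j=[a_j,a_j+x_j)$. The points of $[0,d)$ are *seats*, and work placed beyond $d$ is *overflow*.

> **Algorithm 1: $\mathsf{Seat}(\gamma,s)$**, for $\gamma\ge1$.
>
> **Input:** the reward $v$ and the submissions, of total work $X$.
>
> 1. Let $W_d$ be the work that carries quote $d$. Quote $d$ *rules* if $W_d>\gamma(X-W_d)$. If no quote rules, pay nothing. Otherwise discard all submissions with other quotes, and set
> $$\mu=1-\gamma\,\frac{X-W_d}{W_d}.$$
> 2. Let $\nu(\omega)$ be the number of remaining submissions that claim the point $\omega$. Give each of them the *credit*
> $$e_j=\int_{I_j\cap[0,d)}\frac{\mathrm d\omega}{\nu(\omega)}+\theta\,\bigl|I_j\setminus[0,d)\bigr|,$$
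> and let $E=\sum_je_j$.
> 3. Set $Z=d$ if $hd\le E\le d$, and $Z=E$ otherwise.
>
> **Output:** pay $\mu v\,e_j/Z$ to each remaining submission $j$.

At most one quote rules, because $\gamma\ge1$. The payments sum to at most $v$, because $0<\mu\le1$ and $Z\ge E$. Note also that $E\le X$, and that cutting a submission into adjacent pieces changes nobody's total payment.

Each feature answers one kind of deviation. Overflow is discounted, so over-mining has a first-order cost. The reward of a moderate number of vacant seats is withheld, so withdrawing work does not raise the price. Dissenting quotes reduce the payout, so an attacker who imposes a new quote pays for the work that it overrules.

The next lemma concerns the rule alone and makes no reference to costs.

**Lemma 5.** *Let $\gamma\ge\gamma^*(s)$, $d>0$ and $p=v/d$. Under $\mathsf{Seat}(\gamma,s)$, suppose that some* incumbent *submissions carry quote $d$, claim disjoint intervals in $[0,d)$, and have total work $H\ge hd$. Add any finite list of submissions, with total work $Y$ and total payment $r$, and put $\Delta=pY-r$.*

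*Then $\Delta\ge0$, and each incumbent $j$ receives a payment $r_j\le px_j$. Moreover, every set $J$ of incumbents, with total work $x_J$, satisfies*
$$\sum_{j\in J}(px_j-r_j)\le\max\Bigl\{1,\frac{\gamma x_J}{H}\Bigr\}\,\Delta. \tag{1}$$

### 3.2 The Optimal Griefing Factor

We can now state the main result.

**Theorem 6 (Optimal Griefing Factor).** *Let $s\in(0,1)$.*

1. *Let $\gamma\ge\gamma^*(s)$, and let every chain use $\mathsf{Seat}(\gamma,s)$. For every $s$-decentralized market equilibrium there is a $\gamma$-safe equilibrium with the same work and revenues. At this equilibrium, any joint deviation by a coalition holding at most a share $s$ of each chain has nonnegative total loss, and harms the others by at most $\gamma$ times that loss. If $s\le1/(1+\gamma)$, the equilibrium is also individually $1$-safe.*
2. *Let $0\le\gamma<\gamma^*(s)$. For every rule there is an $s$-decentralized single-chain economy in which no equilibrium with $X\ge X^*$ is $\gamma$-safe. Its miners have one common unit cost, and some may have capacities.*
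3. *Let $0\le\beta<1$. For every rule there is an $s$-decentralized single-chain economy with linear costs in which no equilibrium with $X\ge X^*$ is individually $\beta$-safe.*

The lower bounds ask only that a rule reach the market's total hashrate, and they use only unilateral deviations. Since $\gamma^*(0.48)<1.08$ and $0.48<1/2.08$, one rule attains both the aggregate and the individual optimum for every $s\le0.48$.

The constant $\gamma^*(s)$ comes from a single attack. Take $v=d=1$. A miner with share $s$ abandons its seats and submits work $w$ under a new quote, imitating a whole network with higher costs. The rule cannot tell this attack from a real network of size $w$ that is being attacked by an outsider with work $h$. To protect the real network it must pay at least $1-\gamma h/w$. The imitator therefore loses at most $w+\gamma h/w-1$, whose minimum is $2\sqrt{\gamma h}-1$. If the abandoned miners receive nothing, the harm is $h$, and safety requires $\psi(\gamma,h)\ge0$. The proof shows that paying them more cannot help.

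*Remark (Fisher markets).* Suppose that work is measured in money, and that miner $i$ has utility $V_i(r_i)-\sum_kx_{ik}$ subject to a budget. Here $r_i$ is its revenue vector and $V_i$ is nondecreasing. This includes the quasi-CES Fisher market of [7]. At an $s$-decentralized market equilibrium, Lemma 5 shows that a deviator's revenue vector could be bought at market prices for $\sum_k\Delta_k/p_k$ less than the deviator spends. Its utility therefore falls by at least this amount, so the market equilibrium is again a Nash equilibrium. The victims' lost revenue could be bought back for at most $\gamma\sum_k\Delta_k/p_k$. In this statement harm is valued at market prices, not in the victims' utilities.

*Remark (Sampled work).* Proof of Work measures work with noise, and Lemma 5 can be applied to each realization. Suppose that incumbents never claim beyond their own seats, and that their recorded work falls below $hd$ with probability at most $\eta$. Suppose also that the deviators' recorded work has mean at most their true work $Y$. Then $\mathbb E r\le pY+\eta v$. The incumbents' expected shortfall, relative to $p$ times their recorded work, is at most $\gamma(pY-\mathbb E r)+(1+\gamma)\eta v$.

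### 3.3 Comparing the Equilibria: Safety vs Entry

Theorem 6 provides one good equilibrium. The next result bounds the hashrate at all the others.

**Theorem 7.** *Let $\gamma\ge1$, let every chain use $\mathsf{Seat}(\gamma,s)$, and let $x^*$ be an $s$-decentralized market equilibrium.*

1. *With one chain, every equilibrium has $X\ge\theta hX^*$, and every $\gamma$-safe equilibrium has $X\ge hX^*$.*
2. *With any number of chains, at every equilibrium the ratios $\rho_k=X_k/X_k^*$ are positive and satisfy*
$$\sum_kv_k\Bigl(\rho_k+\frac{\theta h}{\rho_k}\Bigr)\le2\sum_kv_k .$$
*In particular, their reward-weighted harmonic mean is at least $1-\sqrt{1-\theta h}$.*

The factor $h$ also appears under proportional rewards, where the equilibrium of $\Gamma(n,c)$ has $X=(1-1/n)X^*$ [2]. The factor $\theta$ is the price of safety, and no rule avoids it.

**Proposition 8.** *Let $\gamma>0$ and $\varepsilon\ge0$. Under any rule, take a $\gamma$-safe equilibrium of $\Gamma(n,c)$ with $X\ge(1-\varepsilon)X^*$. If the same profile is played in $\Gamma(n,\theta c)$, no miner can gain more than $\varepsilon v/(1+\gamma)$ by deviating. Its hashrate is at most $\theta$ times the market hashrate of $\Gamma(n,\theta c)$.*

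*Proof.* Profits are nonnegative, so the total payout lies between $cX\ge(1-\varepsilon)v$ and $v$. Consider a deviation that changes the deviator's revenue by $g$ and its work by $y$. The harm is at least $g-\varepsilon v$, so safety gives $g-\varepsilon v\le\gamma(cy-g)$. Equivalently, $g-\theta cy\le\varepsilon v/(1+\gamma)$. Finally, $X\le v/c=\theta\cdot v/(\theta c)$. ∎

Now consider the rules that sustain the market hashrate $\gamma$-safely in all $s$-decentralized single-chain economies. By Theorem 7 and the case $\varepsilon=0$, the best worst-equilibrium guarantee among them lies in $[\theta h,\theta]$.

Seats also require identical miners to choose different labels. Call an equilibrium of $\Gamma(n,c)$ *symmetric* if all miners submit the same list.

**Proposition 9.**

1. *Under any rule, if $\gamma\ge1$ and $n\ge4$, every symmetric $\gamma$-safe equilibrium of $\Gamma(n,c)$ has $X\le\frac n{n-3}\,\theta X^*$.*
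2. *For $\gamma\ge3/2$ there is a rule under which every $\Gamma(n,c)$ with $n\ge2$ has a symmetric $\gamma$-safe equilibrium with $X=\theta X^*$.*

Network growth alone therefore does not remove griefing. At the market hashrate, the griefing factor of symmetric equilibria tends to infinity with $n$, whatever the rule.

## 4 Case Study: Fixed and Square-Root Issuance

For a fixed reward, as in Bitcoin, Theorem 6 gives the following rounded values.

| Largest share $s$ | $0.1$ | $1/3$ | $1/2$ | $3/4$ | $0.9$ |
|---|---|---|---|---|---|
| $\gamma^*(s)$ | $1.0014$ | $1.023$ | $1.074$ | $1.39$ | $2.69$ |

In Proof of Stake, the reward often depends on the total stake. Consider one chain with a positive, nondecreasing *issuance curve* $v(X)$ such that $p(X)=v(X)/X$ is strictly decreasing. A rule may now pay at most $v(X)$, and the price at a market equilibrium is $p(X^*)$.

**Theorem 10.** *Let $\gamma\ge1$. There is a rule that has a $\gamma$-safe equilibrium with $X\ge X^*$ in every $s$-decentralized single-chain economy if and only if*
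$$\gamma X_A\bigl(p(X_A)-p(X_B)\bigr)\le hX_B\bigl(\gamma^2p(X_A)-p(X_B)\bigr)\quad\text{for all }0<X_A<X_B. \tag{2}$$

Condition (2) fails at $\gamma=1$ whenever $hX_B<X_A<X_B$. So for none of these curves can a rule be both non-griefable and competitive in all $s$-decentralized economies.

For $v(X)\propto\sqrt X$, the shape used by Ethereum, condition (2) becomes $\gamma y^2(1-y)\le h(\gamma^2-y)$ for all $y\in(0,1)$. At $s=1/2$, the least such $\gamma$ is about $1.037$. These figures concern only the division of rewards, not attacks on consensus.

## 5 Conclusions

In one round of mining, unbounded griefing can be removed by changing the reward rule. If no miner holds a majority at the market equilibrium, that equilibrium can be sustained with a griefing factor of about $1.074$, and no anonymous rule guarantees less. The optimum tends to $1$ as the largest share tends to zero. The necessary costs are a barrier to expansion and coordination among miners.

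Our results assume that all submissions are recorded and that miners can agree on a quote and an order of seats. We do not claim that every equilibrium of the seat rule is safe. We also leave open how miners with private, changing costs could update the quote without creating new opportunities for griefing.

## Appendix A. Omitted Proofs from Section 2

The following lemma compares two economies through one list of submissions that can arise in both.

**Lemma 11.** *Fix a rule and two single-chain economies $A$ and $B$. All miners in $A$ have unit cost $c_A$, and all miners in $B$ have unit cost $c_B$, possibly with capacities. In each economy, take a $\gamma$-safe equilibrium with zero profits, and select a miner without a capacity limit.*

*Let $P$ and $Q$ be the submissions of the unselected miners in $A$ and in $B$, with total work $W_P$ and $W_Q$. Let $r_P$ and $r_Q$ be their total payments when $P$ and $Q$ are submitted together. Then*
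$$c_AW_P-r_P\le\gamma\,(c_AW_Q-r_Q), \tag{3}$$
$$c_BW_Q-r_Q\le\gamma\,(c_BW_P-r_P), \tag{4}$$
*and both expressions in parentheses are nonnegative.*

*Proof.* In $A$, let the selected miner replace its submissions by $Q$. All profits were zero, so its loss is $c_AW_Q-r_Q\ge0$ and the harm is $c_AW_P-r_P$. This gives (3). In $B$, let the selected miner replace its submissions by $P$. The rule receives the same list up to order, which gives (4). ∎

*Proof of Theorem 4.* **Part 1.** Let $\pi\ge0$ be the smallest profit, earned by miner $i$, and let $\Pi$ be the total profit of the others. Since $n\ge3$, we have $\Pi\ge2\pi$. If any profit is positive, then $\Pi>0$, and hence $\Pi>\pi$.

Let $i$ replace its submissions by a copy of all the other miners' submissions. By anonymity, the copy and the original earn the same total profit $\pi'$. The harm $\Pi-\pi'$ then exceeds the loss $\pi-\pi'$, which contradicts $1$-safety.

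**Part 2.** Fix a rational $\gamma\in(0,1)$. For each $c$ that admits a $\gamma$-safe equilibrium with positive hashrate and $n\ge3$, choose one. Its profits are zero by Part 1. Select a miner with the least work, and let $W(c)>0$ be the work of the others.

Take two such costs $c_A>c_B$, and put $\delta=c_A-c_B$. Write $\ell_A,\ell_B\ge0$ for the parentheses in (3) and (4). These inequalities become
$$\ell_B+\delta W_P\le\gamma\ell_A,\qquad \ell_A-\delta W_Q\le\gamma\ell_B .$$
Hence $\ell_B+\delta W_P\le\gamma\delta W_Q+\gamma^2\ell_B$, and so $W(c_A)\le\gamma W(c_B)$. The numbers $\log W(c)$ for distinct $c$ are therefore at least $\log(1/\gamma)$ apart, so there are at most countably many such $c$. A union over rational $\gamma$ completes the proof. ∎

## Appendix B. Omitted Proofs from Section 3

### B.1 The Optimal Factor

*Proof of Lemma 5.* Rescale work and money so that $d=v=p=1$. Then $h\le H\le1$.

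**Case 1: quote $1$ rules.** We describe the added submissions by four quantities:

- $F$ is their work with other quotes;
- $U$ is their overflow with quote $1$;
- $\sigma\le1-H$ is the measure of the seats that they claim with quote $1$ and that no incumbent claims;
- $t=\sum_jt_j$, where $t_j=x_j-e_j\ge0$ is the credit that they take from incumbent $j$.

Consider a point of an incumbent's interval with $\nu$ claims. There the added submissions supply work at density $\nu-1$ and receive credit at density $(\nu-1)/\nu\le(\nu-1)/2$. Therefore
$$Y\ge\sigma+2t+U+F,$$
while their total credit is $\sigma+t+\theta U$. Also $E=H+\sigma+\theta U$ lies in $[h,1+\theta U]$, so $Z=\max\{1,E\}$. No submission is paid more than its credit. Thus $r_j\le x_j$ and
$$\Delta\ge t+(1-\theta)U+F\ge0. \tag{5}$$

Next, $1-1/Z\le\theta U=\gamma(1-\theta)U$ and $1-\mu=\gamma F/W_1\le\gamma F/H$. Using $H\le1$, we obtain
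$$
\begin{aligned}
x_j-r_j&=t_j+(x_j-t_j)\Bigl(1-\frac\mu Z\Bigr)\\
&\le t_j+x_j\Bigl[\Bigl(1-\frac1Z\Bigr)+(1-\mu)\Bigr]
\le t_j+\frac{\gamma x_j}{H}\bigl[(1-\theta)U+F\bigr].
\end{aligned}
$$
Summing over $J$ and applying (5) gives (1).

In the two remaining cases the incumbents receive nothing, so the left side of (1) is $x_J$. It suffices to show that $\Delta\ge H/\gamma$.

**Case 2: no quote rules.** Then $r=0$, and $H\le W_1\le\gamma(X-W_1)\le\gamma Y=\gamma\Delta$.

**Case 3: another quote rules.** Let $w\le Y$ be the work that carries it. The incumbents all dissent, so $r\le\mu\le1-\gamma H/w$. Hence
$$\Delta\ge w+\frac{\gamma H}{w}-1\ge2\sqrt{\gamma H}-1\ge\frac H\gamma .$$
The last step uses $\psi(\gamma,H)\ge\psi(\gamma,h)\ge0$. ∎

*Proof of Theorem 6.* **Part 1.** On chain $k$, let each miner with $x^*_{ik}>0$ submit this work with quote $X_k^*$ and position $\sum_{j<i}x^*_{jk}$. The intervals partition the seats, so miner $i$ receives $p_kx^*_{ik}$.

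Let a coalition $S$, holding at most a share $s$ of each chain, deviate to arbitrary submissions with work $(y_i)_{i\in S}$. Lemma 5 applies on each chain $k$, with the other miners as incumbents, and yields a number $\Delta_k\ge0$. The coalition's total loss is
$$\sum_{i\in S}\Bigl[\bigl(p\cdot x_i^*-C_i(x_i^*)\bigr)-\bigl(p\cdot y_i-C_i(y_i)\bigr)\Bigr]+\sum_k\Delta_k\ \ge\ \sum_k\Delta_k,$$
because each bracket is nonnegative by Definition 1. Every single miner is such a coalition, so the profile is an equilibrium.

The costs of the other miners do not change. Taking $J$ to be all incumbents in (1) bounds the harm by $\gamma\sum_k\Delta_k$. For a single victim $j$, on each chain we have $\gamma x_j/H\le\gamma s/h$, which is at most $1$ when $s\le1/(1+\gamma)$. In that case (1) bounds the fall in $j$'s profit by $\sum_k\Delta_k$.

**Part 2.** Suppose that some rule has a $\gamma$-safe equilibrium with $X\ge X^*$ in every economy of the stated form. Safety is preserved when $\gamma$ increases, so we may assume $1\le\gamma<\gamma^*(s)$.

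Fix $0<X_A<X_B$ and an integer $n\ge1/s$. Put $c_A=v/X_A$ and $c_B=v/X_B$, and define two economies.

- Economy $A$ is $\Gamma(n,c_A)$.
- Economy $B$ has unit cost $c_B$. One miner has no capacity limit, and $n$ further miners each have capacity $hX_B/n$.

Their market hashrates are $X_A$ and $X_B$. Both are $s$-decentralized: in $B$, the small miners can work at capacity while the unlimited miner supplies $sX_B$.

Take the assumed equilibria. In each, $X\ge X^*$ implies that total cost is at least total payment. Profits are nonnegative, so they are all zero. Apply Lemma 11, selecting a miner with the least work in $A$ and the unlimited miner in $B$. Then
$$W_P\ge(1-1/n)X_A,\qquad W_Q\le hX_B .$$
Adding $\gamma$ times (3) to (4) cancels $r_P$ and gives
$$\gamma(c_A-c_B)W_P\le(\gamma^2c_A-c_B)W_Q-(\gamma^2-1)r_Q .$$
The coefficients of $W_P$ and $W_Q$ are positive, and $(\gamma^2-1)r_Q\ge0$. Substituting the bounds on $W_P$ and $W_Q$ and letting $n\to\infty$, we get
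$$\gamma(c_A-c_B)X_A\le(\gamma^2c_A-c_B)\,hX_B. \tag{6}$$

With $w=X_A/X_B$, inequality (6) says that $1+h/\gamma\le w+\gamma h/w$ for every $w\in(0,1)$. If $\gamma h<1$, the choice $w=\sqrt{\gamma h}$ gives $\psi(\gamma,h)\ge0$. If $\gamma h\ge1$, then $\psi(\gamma,h)\ge1-h/\gamma\ge0$ directly. Either way $\gamma\ge\gamma^*(s)$, a contradiction.

**Part 3.** Normalize $v=1$. Take $n\ge1/s$ miners with unit cost $1$ and one outsider with unit cost $1+\varepsilon$, where $0<\varepsilon<(1-\beta)/(n+1)$. Here $X^*=1$. Suppose that an equilibrium with $X\ge1$ is individually $\beta$-safe. Total cost cannot exceed total payment, so the outsider is idle, all profits are zero, and the whole reward is paid out.

Let the outsider copy the submissions of a miner $j$ with work $x_j>0$. The copy and the original receive the same payment, say $x_j-L$. Miner $j$ loses $L$, and the outsider loses $\ell=L+\varepsilon x_j\ge0$. From $L\le\beta\ell$ we get $\ell\le\varepsilon x_j/(1-\beta)$.

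The reward was exhausted, so the $n$ miners together lose at least the outsider's payment $x_j-L\ge x_j-\ell$. Hence $x_j-\ell\le n\beta\ell$. This gives $x_j\le(n+1)\ell<x_j$, a contradiction. ∎

### B.2 All Equilibria of the Seat Rule

In this subsection, $e_i$ denotes the total credit of miner $i$ on a given chain, and $\tau_i=e_i/E$.

**Lemma 12.** *Suppose that a chain has positive hashrate and that all its work carries one quote $d$. Put*
$$\lambda_i=\begin{cases}\theta v/d&\text{if }hd\le E<d,\\ \theta(1-\tau_i)v/E&\text{otherwise.}\end{cases}$$
*Let miner $i$ have work $x_i$ and revenue $r_i$ on this chain, and fix $y\ge0$. For small $\delta>0$, it can change its work to $(1-\delta)x_i+\delta y$ and earn at least $(1-\delta)r_i+\delta\lambda_iy-O(\delta^2)$.*

*Proof.* The point $d$ and the endpoints of all claimed intervals cut the half-line into finitely many cells. Miner $i$ withdraws all its claims from the last $\delta$-fraction of each bounded cell, splitting its submissions as needed. This multiplies its work and its credit by $1-\delta$. It does not increase $E$, since $E$ is the measure of the claimed seats plus $\theta$ times the overflow.

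The miner then adds overflow $\delta y$ with quote $d$. As $Z$ is a nondecreasing function of $E$, its revenue is at least
$$v\,\frac{(1-\delta)e_i+\theta\delta y}{Z(E+\theta\delta y)} .$$
For small $\delta$, the denominator equals $d$ if $hd\le E<d$, and equals $E+\theta\delta y$ otherwise. Expanding in $\delta$ proves the claim. ∎

*Proof of Theorem 7.* Fix an equilibrium. We first show that every chain satisfies the hypothesis of Lemma 12.

Suppose that a submission does not carry a ruling quote. Its owner strictly lowers its cost by deleting it. If no quote ruled, the owner had no revenue on that chain to lose. If some quote ruled, it still rules, credits are unchanged, and $\mu$ increases. So there is no such submission.

Next suppose that $X_k=0$, and choose $i$ with $x^*_{ik}>0$. Let $i$ apply Lemma 12 with $y=0$ on every nonempty chain. On chain $k$, let it submit work $\delta x^*_{ik}$ with that same quote and position $0$. It gains $v_k$ there and loses $O(\delta)$ in revenue elsewhere. Its cost is at most $(1-\delta)C_i(x_i)+\delta C_i(x_i^*)$. This deviation is profitable for small $\delta$, so every $X_k$ is positive.

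**Part 1.** Normalize $v=X^*=1$. Both claims hold if $X\ge h$, so assume $X<h$. The set $B=\{i:x_i<x_i^*\}$ is nonempty. For $i\in B$ and small $\delta>0$, convexity and the optimality of $x_i^*$ at price $1$ give
$$C_i(x_i+\delta)-C_i(x_i)\le\delta\,\frac{C_i(x_i^*)-C_i(x_i)}{x_i^*-x_i}\le\delta. \tag{7}$$

If $hd\le E<d$, some interval of seats is unclaimed. By placing work $\delta$ there, a miner in $B$ would gain revenue $\delta/d\ge\delta h/X>\delta$, contrary to (7). Hence $E<hd$ or $E\ge d$. In both cases $Z=E$, and the whole reward is paid both before and after a small addition of overflow.

Let $\tau=\min_{i\in B}\tau_i$. We claim that
$$\tau\le\frac s{1-X+E}. \tag{8}$$
This is clear if $\tau=0$. Otherwise, each $i\in B$ has $x_i^*\le s\le s\tau_i/\tau$ and $x_i\ge e_i=\tau_iE$. Thus
$$0<1-X\le\sum_{i\in B}(x_i^*-x_i)\le\Bigl(\frac s\tau-E\Bigr)\sum_{i\in B}\tau_i\le\frac s\tau-E,$$
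which proves (8). It follows that
$$\frac{1-\tau}{E}\ge\frac{h-X+E}{E(1-X+E)}\ge\frac hX ,$$
where the second step uses the identity
$$X(h-X+E)-hE(1-X+E)=(X-E)(h-X+hE)\ge0 .$$

Let a miner in $B$ with $\tau_i=\tau$ add overflow $\delta$. Its revenue rises by
$$g=\theta\delta\,\frac{1-\tau}{E}-O(\delta^2)\ge\frac{\theta h}{X}\,\delta-O(\delta^2).$$
By (7), equilibrium requires $g\le\delta$. Letting $\delta\to0$ gives $X\ge\theta h$.

The harm of this deviation is exactly $g$, and its loss is at most $\delta-g$. If the equilibrium is $\gamma$-safe, then $g\le\gamma(\delta-g)$, that is, $g\le\theta\delta$. This gives $X\ge h$, contrary to our assumption.

**Part 2.** Let $u_i$ be miner $i$'s profit. Apply Lemma 12 on each chain $k$ with $y=x^*_{ik}$. The new cost is at most $(1-\delta)C_i(x_i)+\delta C_i(x_i^*)$. The deviation is not profitable, so letting $\delta\to0$ gives
$$u_i\ge\sum_k\lambda_{ik}x^*_{ik}-C_i(x_i^*). \tag{9}$$

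On every chain,
$$\sum_i\lambda_{ik}x^*_{ik}\ge\frac{\theta hv_kX_k^*}{E_k}\ge\frac{\theta hv_k}{\rho_k}.$$
In the first case of Lemma 12, this follows from $1/d\ge h/E_k$. In the second case, it follows from $\sum_i\tau_{ik}x^*_{ik}\le sX_k^*$.

Write $V=\sum_kv_k$. Summing (9), and using that total revenue is at most $V$, we obtain
$$\theta h\sum_k\frac{v_k}{\rho_k}\le V+\sum_i\bigl(C_i(x_i^*)-C_i(x_i)\bigr)\le V+\sum_kp_k(X_k^*-X_k)=2V-\sum_kv_k\rho_k .$$
The middle step is Definition 1. This is the stated inequality.

The weighted harmonic mean $\bar\rho$ is at most the weighted arithmetic mean. Hence $\bar\rho+\theta h/\bar\rho\le2$, and so $\bar\rho\ge1-\sqrt{1-\theta h}$. ∎

### B.3 Symmetric Equilibria

*Proof of Proposition 9.* **Part 1.** Let each miner have work $x$ and revenue $r\ge cx$. Put $t=\lceil(n-1)/\gamma\rceil-2\ge-1$, so that $\gamma(t+1)<n-1$. We claim that $r\le v/(n+t)$. For $t\le0$, this follows from $r\le v/n$.

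For $t\ge1$, let one miner add $t$ further copies of the common list. Each of the $n+t$ copies receives the same payment $r'\le v/(n+t)$. The harm is $(n-1)(r-r')$, and the loss is
$$(r-r')+t(cx-r')\le(t+1)(r-r').$$
If $r>r'$, this violates $\gamma$-safety. So $r\le r'$, which proves the claim.

Finally, $n+t\ge n/\theta-3\ge(n-3)/\theta$. Therefore $X\le nr/c\le\frac n{n-3}\,\theta X^*$.

**Part 2.** Let a label be a quote alone. Keep Step 1 of Algorithm 1, and pay $\mu vx_j/\max\{d,W_d\}$ to each remaining submission. Normalize $v=c=1$. Let every miner submit work $\theta/n$ with quote $1$, so that all profits are zero.

A deviator with work $Y$ and payment $r$ has loss $\Delta=Y-r$. The other miners have total work $H\in[\theta/2,\theta]$.

Suppose that quote $1$ still rules. Let $G$ be the deviator's work with this quote, let $F=Y-G$, and put $Z=\max\{1,H+G\}$. Then
$$\Delta\ge G(1-1/Z)+F\ge0,\qquad \text{harm}\le H(1-1/Z)+\gamma F .$$
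If $Z>1$, then $G>1-\theta=\theta/\gamma\ge H/\gamma$. So the harm is at most $\gamma\Delta$, whether $Z=1$ or $Z>1$.

If quote $1$ does not rule, the harm is $H$. Cases 2 and 3 in the proof of Lemma 5 give $\Delta\ge H/\gamma$, provided that $\psi(\gamma,H)\ge0$. This holds for $\gamma\ge3/2$, since $\psi(\gamma,H)\ge\psi(\gamma,\theta/2)\ge2\sqrt{0.45}-1.2>0$. ∎

## Appendix C. Omitted Proof from Section 4

*Proof of Theorem 10.* **Necessity.** Use the economies from Part 2 of Theorem 6, now with $c_A=p(X_A)$ and $c_B=p(X_B)$. If $X\ge X^*$, total payment is at most $Xp(X)\le Xp(X^*)$, which is the total cost. So all profits are again zero. The derivation of (6) is unchanged, and (6) is exactly (2).

**Sufficiency.** Modify Algorithm 1 to pay $\mu e_j\,p(Z)$. The total is at most $\mu E\,p(E)=\mu v(E)\le v(X)$. It suffices to prove Lemma 5 for this rule with $p=p(d)$, since the proof of Part 1 of Theorem 6 then applies. Condition (2) is invariant under rescaling work and money, so take $d=p(d)=1$.

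In Case 1 we have $Z\ge1$. Since $v$ is nondecreasing and $p$ is decreasing, $1/Z\le p(Z)\le1$. Every estimate therefore remains valid with $p(Z)$ in place of $1/Z$. Case 2 is unchanged.

In Case 3 we have $w>\gamma H$ and $r\le(1-\gamma H/w)\,v(w)$. Hence
$$\Delta\ge w-p(w)(w-\gamma H).$$
If $w\ge1$, then $p(w)\le1$, and so $\Delta\ge\gamma H\ge H/\gamma$. If $w<1$, apply (2) with $X_A=w$ and $X_B=1$. Since $H\ge h$ and $\gamma^2p(w)>1$, it gives
$$\gamma w\bigl(p(w)-1\bigr)\le H\bigl(\gamma^2p(w)-1\bigr).$$
This rearranges to $w-p(w)(w-\gamma H)\ge H/\gamma$. In both cases $\Delta\ge H/\gamma$, as required. ∎
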